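\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times}
\usepackage[round,comma]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Real}{\mathrm{Real}}
\newcommand{\Ideal}{\mathrm{Ideal}}
\newcommand{\mintitle}[1]{\smallskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\title{Private Release of Marginals and Coverage Functions\\ Is as Hard as Agnostic Learning}
\author{Claude}
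\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational complexity of releasing the marginals of a database with $d$ binary attributes under differential privacy. This requires approximating, at every point, the monotone submodular function that maps a set of attributes to the fraction of rows it covers. With $\poly(d)$ rows the problem can be solved in exponential time, and in polynomial time if the error is averaged over a uniformly random set. Earlier hardness results for marginals apply only to algorithms that output synthetic data or that read the data through statistical queries.

Our main result is a reduction that turns any private release algorithm, whatever the form of its output, into a learning algorithm. It shows that release with error $\alpha$ in time $\poly(d,1/\alpha)$ would make disjunctions agnostically learnable, and DNF formulas PAC learnable, over all distributions by polynomial-size circuits.

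We derive two main lower bounds. (1) Unless $t$-sparse parities with noise can be learned in polynomial time with an exponent independent of $t$, no polynomial-time private algorithm releases $k$-way marginals with error $o(1)$ from $\poly(d)$ rows, for any $k=\omega(1)$. This answers a question from the survey of \citet{Vadhan17}. (2) If random noisy XOR is subexponentially hard, then even algorithms running in time $2^{d^b}$, for a constant $b>0$, need $d^{\Omega(\log(1/\alpha))}$ rows to release all marginals.
\end{abstract}

\section{Introduction}

We consider the problem of publishing the marginals of a sensitive database. A database $X$ consists of $n$ rows from $\zo^d$. For a set $A\subseteq[d]$ of attributes, let $\OR_A(X)$ be the fraction of rows with a $1$ in some attribute of $A$. Then $1-\OR_A(X)$ is a cell of the contingency table on $A$, that is, an $|A|$-way marginal. The goal is to output a differentially private summary \citep{DMNS06} from which each of these numbers can be estimated within $\alpha$. Marginals are a basic form of statistical data, and their private release has been studied since the work of \citet{Barak07}. It is known that $\poly(d,1/\alpha)$ rows suffice for all marginals at once \citep{BLR08,HR10}, but the algorithms that achieve this take time exponential in $d$.

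The search for a faster algorithm is one of the origins of the work on learning submodular functions. \citet{GHRU11} observed that $A\mapsto\OR_A(X)$ is a coverage function, and hence monotone and submodular. They used this to release it with small error on most sets drawn from a product distribution. \citet{CKKL12} approached the problem through low-degree polynomials. \citet{FKV13} proved that submodular functions are close to low-rank decision trees, which gives running time $2^{\poly(1/\alpha)}\poly(d)$. For coverage functions, \citet{FK14} reduced this to $\poly(d,1/\alpha)$. These guarantees hold on average over the query.

The original problem, in which every query must be answered, has remained open. \citet[Section 7]{Vadhan17} asks whether a polynomial-time private algorithm can release all marginals with vanishing error from $\poly(d)$ rows, or at least all $k$-way marginals for some $k=\omega(1)$. In this work we show that the answer is negative. The assumption we need is the hardness of learning sparse parities with noise, the same problem on which \citet{FKV13} base their lower bound for agnostic learning.

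\subsection{Our Results}

We first give a general reduction from learning to private release. We then apply it to worst-case learning problems, and finally to standard average-case problems.

Throughout, \emph{private} means $(O(1),o(1/n))$-differentially private. A release algorithm is \emph{efficient} if, for some constant $C$, it is accurate whenever $n\ge d^C$, and it produces its summary and answers a query from it in time $(nd)^C$. It is \emph{fully efficient} if it takes the error $\alpha$ as an input and the same holds whenever $n\ge(d/\alpha)^C$. The form of the summary is unrestricted.

\mintitle{The reduction:}
Theorem~\ref{th:main} converts a private release algorithm into a weak learner. Each row of our database contains $\ell$ shares of one bit. Each share is copied $L$ times with independent noise, and each copy is hidden using an independent instance of the learning problem. A query opens one copy of each share. An algorithm that cannot learn cannot use the unopened copies, so an accurate answer must be correlated with the noise in the opened ones. There are $L^\ell$ queries, far more than there are attributes. Averaging over them exposes the noise of an individual row, which privacy forbids.

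\mintitle{Applications to learning:}
\citet{GHRU11} related release to agnostic learning for statistical query (SQ) algorithms. We show that private release of disjunctions implies agnostic learning with no restriction on the algorithm.

\begin{theorem}\label{th:agn}
Consider agnostic learning of disjunctions of $m$ variables, with excess error $\eps$, over an arbitrary distribution.
\begin{enumerate}
\item[(a)] If a fully efficient private algorithm releases all monotone disjunctions, then this problem is solvable by circuits of size $\poly(m,1/\eps)$. Consequently, DNF formulas are PAC learnable over all distributions by polynomial-size circuits.
\item[(b)] If an efficient private algorithm releases all monotone disjunctions with some fixed error $\alpha<1/2$, then the problem is solvable by circuits of size $(m/\eps)^{O(1/\eps)}$.
\end{enumerate}
\end{theorem}

For comparison, the algorithm of \citet{DKR25} takes time $2^{\tilde O(m^{1/3})}$ for constant $\eps$. Evidence that DNF formulas are hard to learn is given by \citet{DS16}, \citet{DV21} and \citet{Vardi26}.

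\mintitle{Lower bounds:}
For problems involving noisy linear equations our reduction is uniform. The first consequence answers Vadhan's question.

\begin{theorem}\label{th:vanish}
Fix a noise rate $\eta\in(0,1/2)$. Suppose that for some $k(d)\to\infty$ and $\alpha(d)\to0$, an efficient private algorithm releases the monotone disjunctions of at most $k$ attributes with error $\alpha$. Then there is a constant $C'$ such that, for every $t$, $t$-sparse parities of $m$ variables can be learned with noise $\eta$ in time $O_t(m^{C'})$.
\end{theorem}

The known algorithms for sparse parities with noise take time $m^{\Omega(t)}$ \citep{Valiant12}, and the problem is at least as hard as learning juntas \citep{FGKP09}. Theorem~\ref{th:sparse} gives a quantitative version. If time $m^{\Omega(t)}$ is necessary for every constant noise rate, then with polynomially many rows it takes time $d^{\Omega(k)}$ to release $k$-way marginals with error $2^{-O(k)}$. The same bound holds for releasing $k$-way contingency tables within any fixed total variation distance below $1/2$. Both statements hold for $k$ up to a constant times $\log d$.

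When queries of every width must be answered, even subexponential time does not help. Here we use the subexponential form of the noisy XOR assumption, which originates in the work of \citet{Feige02} and \citet{Alekhnovich03}.

\begin{hypothesis}\label{hyp:xor}
There are constants $\eta\in(0,1/2)$ and $b,c>0$ such that, for every sufficiently large $t$, the noisy $t$-XOR problem with $m$ variables, $m^{ct}$ equations and noise $\eta$ cannot be solved in time $2^{O(m^b)}$.
\end{hypothesis}

The known algorithms \citep{RRS17} and sum-of-squares lower bounds \citep{KMOW17} are consistent with $c=1/4$ and any $b<1/2$.

\begin{theorem}\label{th:xor}
Under Hypothesis~\ref{hyp:xor} there is $c'>0$ such that the following holds for every sufficiently small constant $\alpha>0$. If a private algorithm runs in time $2^{O(d^b)}\poly(n)$ and releases all monotone disjunctions with error $\alpha$ whenever $n\ge n_0(d)$, then $n_0(d)>d^{c'\log(1/\alpha)}$ for infinitely many $d$.
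\end{theorem}

In time $2^{O(d)}$, by contrast, $\tilde O(d^{3/2}/\alpha^2)$ rows suffice \citep{HR10}. Our last lower bound uses the ordinary problem of learning parities with noise, for which the best known running time is $2^{O(m/\log m)}$ \citep{BKW03}.

\begin{theorem}\label{th:lpn}
If a fully efficient private algorithm releases all monotone disjunctions, then parities of $m$ variables can be learned with any constant noise rate $\eta<1/2$ in time $2^{O(\sqrt m)}$.
\end{theorem}

We note two limits of these results. For single cells and a fixed error such as $0.01$, our evidence against polynomial time is Theorem~\ref{th:agn}(b). We do not know that its conclusion contradicts a standard average-case assumption. Also, our lower bounds concern summaries produced before the queries are known. They do not apply to algorithms that are given a list of queries, or that have time to enumerate all queries.

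\subsection{Related Work}

\citet{HRS12} reduce private release to learning thresholds. \citet{TUV12} release all $k$-way marginals with $d^{O(\sqrt k\log(1/\alpha))}$ time and rows. Other trade-offs are given by \citet{CTUW14} and \citet{DNT14}.

Two hardness results were known for marginals. \citet{UV11} prove that, if one-way functions exist, it is hard to produce private \emph{synthetic data} that preserves $2$-way marginals. The restriction on the output is essential there, since these marginals can be released by adding noise. \citet{GHRU11}, using a lower bound of \citet{Feldman12}, rule out efficient \emph{SQ algorithms} for releasing conjunctions with subconstant error.

For unrestricted algorithms, hardness has been derived from traitor tracing, starting with \citet{DNRRV09}. \citet{Ullman13} treats queries given as input. The closest result to ours is that of \citet{KMUW18}, who obtain a hard family of queries from one-way functions. The queries in these works are decryption circuits, and the results do not extend to marginals.

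Our proof builds on several earlier ideas. Encryption is used to limit what an algorithm can see by \citet{Ullman13} and \citet{KMUW18}. The latter also show that security for very few ciphertexts can suffice. \citet{DNV12} show that mechanisms answering each query without state are limited to about $n^2$ queries. Comparing a score with and without one row is the fingerprinting method \citep{BUV14,DSSUV15}. Secret sharing in which a single AND or OR reconstructs the secret is studied by \citet{BIVW16}. The correlation of conjunctions with parities is used by \citet{Feldman12}, and encodings of local constraints by conjunctions appear in \citet{DS16} and \citet{DV21}. The new ingredient here is the construction from noisy copies of shares. It needs security for only one query, and that query is a single disjunction.

\section{Preliminaries}

\mintitle{Release algorithms.}
A query is a predicate $q:\zo^d\to\zo$. Its value on $X=(x_1,\ldots,x_n)$ is $q(X)=\frac1n\sum_jq(x_j)$. We write $\OR_A(x)=\bigvee_{i\in A}x_i$. A release algorithm $\M$ maps $X$ to a summary $h$. A second, possibly randomized, procedure receives only $h$ and $q$ and returns an answer $h(q)$. The running time $T\ge nd$ counts the production of $h$ and of one answer.

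We say that $\M$ \emph{releases} a class of queries \emph{with error $\alpha$} if, for every $X$ and every $q$ in the class,
$$\Pr[\,|h(q)-q(X)|\le\alpha\,]\ge2/3 .$$
This is weaker than the usual requirement that all answers be accurate simultaneously.

\mintitle{Differential privacy.}
$\M$ is $(\eps_0,\delta)$-differentially private if $\Pr[\M(X)\in E]\le e^{\eps_0}\Pr[\M(X')\in E]+\delta$ for all events $E$ and all $X,X'$ that differ in one row. For us $\eps_0$ is a constant and $\delta=\delta(n)=o(1/n)$. Let $Z$ be a function of the summary with $|Z|\le B$. Integrating over the events $\{|Z|>u\}$ gives
\begin{equation}\label{eq:dp}
\E[Z(\M(X))]\le e^{\eps_0}\,\E[\,|Z(\M(X'))|\,]+\delta B .
\end{equation}

\mintitle{Instances and weak learners.}
An \emph{example} is a pair $(r,a)$ consisting of a \emph{header} $r\in\zo^{m_0}$ and a \emph{cell} $a\in\zo^{m_1}$. We allow $m_0=0$. Fix a distribution $R$ on headers. An \emph{instance} is a pair $I=(\D^I_0,\D^I_1)$ of distributions on examples, in both of which the header has distribution $R$. For a $\zo$-valued function $\phi$ of an example, let
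$$\gap_I(\phi)=\E_{\D_1^I}[\phi]-\E_{\D_0^I}[\phi].$$
A \emph{weak learner} may request independent examples from either distribution, and outputs such a function $\phi$. Its \emph{advantage} on $I$ is $\E[\gap_I(\phi)]$. Since gaps are at most $1$, a learner with advantage $\nu$ achieves gap at least $\nu/2$ with probability at least $\nu/2$.

\mintitle{Agnostic learning.}
An agnostic learner for a class receives independent samples from an arbitrary distribution on $\zo^m\times\zo$. With probability at least $2/3$, it outputs a hypothesis whose error exceeds that of the best function in the class by at most $\eps$ \citep{KSS94}. Learning \emph{by circuits of size $S$} means that the learner is a randomized circuit of size $S$ that outputs a circuit. The learner may depend on $m$ and $\eps$, but not on the distribution.

\mintitle{Noisy linear equations.}
A noisy equation for a key $z\in\F_2^m$ is a pair $(v,\langle z,v\rangle+e)$, where $e=1$ with probability $\eta$, independently of $v$. We take $\eta$ to be a known rational constant. In \emph{learning parities with noise}, $v$ is uniform and the goal is to find $z$. In the \emph{$t$-sparse} version, $z$ has weight at most $t$. In the \emph{noisy $t$-XOR problem}, $v$ is a uniform vector of weight $t$, and the goal is to distinguish equations for a uniform key from equations with independent uniform right-hand sides. In each case the required success probability is $2/3$.

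\begin{fact}[\citealp{GL89,KM93}]\label{fact:gl}
Given $\tau>0$ and oracle access to $\psi:\F_2^m\to[-1,1]$, one can compute in time $\poly(m,1/\tau)$ a list that, with probability at least $0.99$, contains every $z$ with $|\E_v[\psi(v)(-1)^{\langle z,v\rangle}]|\ge\tau$.
\end{fact}

\section{From Private Release to Weak Learning}

We first describe the databases and the queries used in the reduction.

\begin{definition}
A \emph{sharing of order $s$} is a pair $(P_0,P_1)$ of distributions on $\zo^\ell$ that have the same marginal on every set of fewer than $s$ coordinates. In the \emph{parity sharing}, $P_\beta$ is uniform on the strings of parity $\beta$. It has order $\ell$.
\end{definition}

Fix a sharing of order $s$ and a number $\rho\in(0,1/2]$. Let $N$ be the distribution of $\ell$ independent bits, each equal to $1$ with probability $\rho$. Let $Q_\beta$ be the distribution of $\sigma\oplus w$ for independent $\sigma\sim P_\beta$ and $w\sim N$. Then $(Q_0,Q_1)$ is also a sharing of order $s$.

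A \emph{decoder} for a tuple of instances $\bI=(I_1,\ldots,I_\ell)$ is a predicate $q_\bI(r,a_1,\ldots,a_\ell)$. Let $\mu_\beta(\bI)$ be its expectation in the following experiment: draw $r\sim R$ and $y\sim Q_\beta$, and then draw the cells $a_g\sim\D^{I_g}_{y_g}(\cdot\mid r)$ independently.

A row consists of one header and $\ell L$ cells, indexed by $(g,p)\in[\ell]\times[L]$. Thus $d=m_0+\ell Lm_1$. For $c\in[L]^\ell$, let $x|_c$ denote the header of the row $x$ together with its cells $(1,c_1),\ldots,(\ell,c_\ell)$.

\begin{theorem}\label{th:main}
Let $\Pi$ be a finitely supported distribution on instances. Suppose that every $\ell$-tuple $\bI$ of instances in its support has a decoder $q_\bI$ with
\begin{equation}\label{eq:sep}
|\mu_1(\bI)-\mu_0(\bI)|\ge2\alpha+8/\sqrt n .
\end{equation}
Let $\M$ be an $(\eps_0,\delta)$-differentially private algorithm on $n$ rows that releases all queries $x\mapsto q_\bI(x|_c)$ with error $\alpha$. Suppose that
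\begin{equation}\label{eq:many}
n\rho^{-\ell}\left(e^{\eps_0}2^{\ell/2}L^{-s/2}+\delta\right)\le1/8 .
\end{equation}
Then there is a weak learner that uses at most $n$ examples and whose advantage, averaged over $I\sim\Pi$, is at least
$$\nu=\frac{\rho^\ell}{8n^2\ell L}.$$
Its hypothesis builds a database from the examples, the test point, and instances that the learner draws from $\Pi$ on its own. It then runs $\M$ once and compares one answer with a threshold.
\end{theorem}

\subsection{The Score and the Two Experiments}

For $\sigma,w\in\zo^\ell$ we define the \emph{score}
$$K(\sigma,w)=\frac{Q_1(\sigma\oplus w)-Q_0(\sigma\oplus w)}{N(w)} .$$
It satisfies $|K|\le B$, where $B=\rho^{-\ell}$.

\begin{lemma}\label{lem:score}
Fix $\sigma$ and let $w\sim N$.
\begin{enumerate}
\item[(i)] For every function $F$, $\E[F(\sigma\oplus w)K(\sigma,w)]=\E_{Q_1}[F]-\E_{Q_0}[F]$.
\item[(ii)] For every $U\subseteq[\ell]$ with $|U|<s$, $\E[K(\sigma,w)\mid w_U]=0$.
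\end{enumerate}
\end{lemma}
\begin{proof}
In (i), the probability $N(w)$ cancels the denominator, and $\sigma\oplus w$ ranges over $\zo^\ell$. In (ii), the same cancellation leaves the difference of the probabilities that $Q_1$ and $Q_0$ assign to the pattern $\sigma_U\oplus w_U$, divided by the probability of $w_U$. This difference is zero.
\end{proof}

For $i\in\{0,\ldots,n\}$, the experiment $\Real_i$ is as follows. All draws are independent, apart from the stated conditioning.
\begin{enumerate}
\item Draw an instance $I_{g,p}\sim\Pi$ for each $(g,p)$, and draw $c\in[L]^\ell$ uniformly.
\item For each row $j$, draw $\sigma_j\sim P_1$ if $j\le i$, and $\sigma_j\sim P_0$ otherwise. For each position $(j,g,p)$, draw a bit $w_{j,g,p}$ that equals $1$ with probability $\rho$. Set $y_{j,g,p}=\sigma_{j,g}\oplus w_{j,g,p}$.
\item For each row $j$, draw a header $r_j\sim R$. Draw its cell $(g,p)$ from $\D^{I_{g,p}}_{\beta}(\cdot\mid r_j)$, using the label $\beta=y_{j,g,p}$. Let $X$ be the resulting database.
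\item Let $\bI=(I_{1,c_1},\ldots,I_{\ell,c_\ell})$. Compute $h=\M(X)$ and its answer to the query $x\mapsto q_\bI(x|_c)$. Set $H=1$ if the answer is strictly closer to $\mu_1(\bI)$ than to $\mu_0(\bI)$, and $H=0$ otherwise.
\end{enumerate}
We call a position $(j,g,p)$ \emph{unopened} if $p\ne c_g$. The experiment $\Ideal_i$ is the same as $\Real_i$, except that Step 3 uses the label $0$ at every unopened position. For $i\ge1$, in both experiments we write
$$w_{i,c}=(w_{i,g,c_g})_{g\in[\ell]},\qquad K_c=K(\sigma_i,w_{i,c}).$$

We first show that accuracy forces a correlation between $H$ and the score in the ideal experiments.

\begin{lemma}\label{lem:ideal}
$\sum_{i=1}^n\E_{\Ideal_i}[HK_c]\ge1/4$.
\end{lemma}
\begin{proof}
Let $\pi_i=\E_{\Ideal_i}[H]$. In $\Ideal_n$, conditioned on $c$ and the instances, the values of the query on the rows are independent bits of mean $\mu_1(\bI)$. By Chebyshev's inequality, their average is at distance less than $4/\sqrt n$ from $\mu_1(\bI)$ with probability at least $1-1/64$. The accuracy of $\M$ and (\ref{eq:sep}) give $\pi_n\ge2/3-1/64$. In the same way $\pi_0\le1/3+1/64$. Hence $\pi_n-\pi_0\ge1/4$.

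In an ideal experiment, the database depends on the shares and noise of row $i$ only through $\sigma_i\oplus w_{i,c}$. The pair $(\sigma_i,w_{i,c})$ is independent of $c$, the instances, the headers and the other rows, and $w_{i,c}\sim N$ is independent of $\sigma_i$. Therefore
$$\E[H\mid\sigma_i,w_{i,c}]=F_i(\sigma_i\oplus w_{i,c})$$
for a function $F_i$ that is the same in $\Ideal_{i-1}$ and $\Ideal_i$. In particular, $\pi_i=\E_{Q_1}[F_i]$ and $\pi_{i-1}=\E_{Q_0}[F_i]$. Lemma~\ref{lem:score}(i) gives $\E_{\Ideal_i}[HK_c]=\pi_i-\pi_{i-1}$, and the sum telescopes.
\end{proof}

Next we show that privacy rules out such a correlation in the real experiments.

\begin{lemma}\label{lem:real}
For every $i\in[n]$, $\E_{\Real_i}[HK_c]\le1/(8n)$.
\end{lemma}
\begin{proof}
In $\Real_i$ the database does not depend on $c$. Fix the instances, the shares, the noise and $X$. For a summary $h$, let $H_c(h)\in[0,1]$ be the probability that Step 4 sets $H=1$ given $h$ and $c$. Define
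$$Z(h)=\E_c[H_c(h)K_c].$$
Let $X'$ be $X$ with row $i$ replaced by the all-zero row, and let $h'=\M(X')$. Applying (\ref{eq:dp}) and then averaging over everything we fixed, we obtain
$$\E_{\Real_i}[HK_c]\le e^{\eps_0}\,\E[\,|Z(h')|\,]+\delta B .$$

Now condition on the instances, $\sigma_i$ and $h'$. The noise bits of row $i$ are independent of all of these. For $c,c'\in[L]^\ell$, let $U=\{g:c_g=c'_g\}$. Given the bits $w_{i,g,c_g}$ with $g\in U$, the variables $K_c$ and $K_{c'}$ are independent. If $|U|<s$, both have conditional mean zero by Lemma~\ref{lem:score}(ii), and so $\E[K_cK_{c'}]=0$. It follows that
$$\E[Z(h')^2]=\E_{c,c'}\big[H_c(h')H_{c'}(h')\,\E[K_cK_{c'}]\big]\le B^2\Pr_{c,c'}[\,|U|\ge s\,]\le B^22^\ell L^{-s}.$$
By the Cauchy--Schwarz inequality, $\E_{\Real_i}[HK_c]\le B(e^{\eps_0}2^{\ell/2}L^{-s/2}+\delta)$. The claim now follows from (\ref{eq:many}).
\end{proof}

\subsection{The Weak Learner}

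The real and ideal experiments differ only at unopened positions, and the query does not depend on the instances at those positions. We can therefore apply a hybrid argument in the style of \citet{Yao82}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Condition (\ref{eq:many}) implies $L\ge2$. Given $c$, order the $V=n\ell(L-1)$ unopened positions lexicographically. Hybrid $(i,u)$ is the experiment $\Real_i$ with label $0$ used at the first $u$ of them. Thus hybrid $(i,0)$ is $\Real_i$ and hybrid $(i,V)$ is $\Ideal_i$. By Lemmas~\ref{lem:ideal} and~\ref{lem:real}, for uniform $i\in[n]$ and $u\in[V]$,
\begin{equation}\label{eq:hybrid}
\E_{i,u}\big[\E_{(i,u)}[HK_c]-\E_{(i,u-1)}[HK_c]\big]\ge\frac1{8nV}.
\end{equation}

The learner has access to an unknown instance $I\sim\Pi$. It draws $i$, $u$, $c$, the shares and the noise. Let $(j^*,g^*,p^*)$ be the $u$-th unopened position, and let $y^*=y_{j^*,g^*,p^*}$. The learner lets $I$ play the role of $I_{g^*,p^*}$ and draws all other instances itself. Since $p^*\ne c_{g^*}$, it knows the query and the numbers $\mu_0(\bI),\mu_1(\bI)$.

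For each row $j\ne j^*$, it requests an example of $I$ with the label that hybrid $(i,u)$ uses at $(j,g^*,p^*)$. This example supplies the header of row $j$ and its cell $(g^*,p^*)$. In row $j^*$ these two parts are supplied by the test point. All remaining cells are generated from the learner's own instances, conditioned on the headers, as in hybrid $(i,u)$. All coins, including those of $\M$ and of the answering procedure, are drawn in advance. The bit $H$ is then a deterministic function $\phi_0$ of the test point.

If $y^*=1$, a test point from $\D^I_1$ produces hybrid $(i,u-1)$, and a test point from $\D_0^I$ produces hybrid $(i,u)$. If $y^*=0$, the two hybrids coincide. So the left side of (\ref{eq:hybrid}) equals $-\E[y^*K_c\,\gap_I(\phi_0)]$.

With probability $y^*|K_c|/B$, the learner outputs $1-\phi_0$ if $K_c>0$ and $\phi_0$ if $K_c<0$. Otherwise it outputs the constant $0$. Its average advantage is
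$$-\frac1B\,\E[y^*K_c\,\gap_I(\phi_0)]\ge\frac1{8nVB}\ge\nu .\qedhere$$
\end{proof}

In all our applications, $\ell$, $s$ and $\rho$ are constants. Since $\delta=o(1/n)$, condition (\ref{eq:many}) then holds as soon as $n$ is large enough and $nL^{-s/2}$ is small enough.

\section{Applications}

In this section we prove Theorem~\ref{th:agn}. Headers are empty throughout. The first step is to pass from average-case to worst-case weak learning. We use the minimax and sampling argument of \citet{LY94}, which is the source of the non-uniformity in the theorem.

\begin{lemma}\label{lem:minimax}
Let $\I$ be a set of instances with empty headers. Suppose that the assumptions of Theorem~\ref{th:main} hold for every finitely supported $\Pi$ on $\I$, with the same parameters and the same algorithm $\M$ of running time $T$. Then a randomized circuit of size $\poly(T,1/\nu)$ has advantage at least $\nu/2$ on every $I\in\I$.
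\end{lemma}
\begin{proof}
Fix $\Pi$. Since headers are empty, everything the learner generates on its own is independent of the unknown instance and its examples. This includes the other cells, the query and the threshold. By averaging, we can fix all of it without decreasing the average advantage. What remains is a Boolean circuit $\Lambda$ of size at most $S=\poly(T)$, where $S$ does not depend on $\Pi$. Its input consists of $n$ examples from each of $\D^I_0$ and $\D^I_1$, and a test point. Write $G(\Lambda,I)$ for its advantage on $I$.

There are finitely many circuits of size at most $S$ on these inputs. We have shown that the convex hull of the vectors $(G(\Lambda,I))_\Lambda$, for $I\in\I$, is disjoint from the open convex set of vectors whose coordinates are all less than $\nu$. A separating hyperplane has nonnegative coefficients. Normalizing them gives a distribution on circuits with $\E_\Lambda[G(\Lambda,I)]\ge\nu$ for every $I\in\I$.

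Draw $O(nm_1/\nu^2)$ circuits from this distribution. By Hoeffding's inequality and a union bound, with positive probability their average output is within $\nu/4$ of its expectation on each of the $2^{(2n+1)m_1}$ inputs. A uniformly random circuit from such a list has advantage at least $\nu/2$ on every $I\in\I$.
\end{proof}

Let $\I(m,\gamma)$ be the set of instances $I$ on $\zo^m$ for which some $A\subseteq[m]$ has $\gap_I(\OR_A)\ge\gamma$. The following lemma is a form of agnostic boosting \citep{KK09,Feldman10}. We include a proof in Appendix~\ref{app:boost}.

\begin{lemma}\label{lem:boost}
Suppose that a randomized circuit of size $S$ has advantage at least $\nu$ on every instance in $\I(m,\gamma)$. Then monotone disjunctions of $m$ variables are agnostically learnable with excess error $3\gamma$ by circuits of size $\poly(S,m,1/\nu,1/\gamma)$.
\end{lemma}

General disjunctions reduce to monotone ones by adding the negated variables, and conjunctions reduce to disjunctions by negating the labels. \citet{KSS94} show that agnostic learning of conjunctions implies PAC learning of DNF with polynomial overhead. So for both parts of Theorem~\ref{th:agn}, it suffices to give a weak learner for $\I(m,\gamma)$ with $\gamma=\eps/3$.

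\subsection{Release with Inverse-Polynomial Error}

\begin{proof}[Proof of Theorem~\ref{th:agn}(a)]
Let the integer $C\ge2$ be the constant of the fully efficient algorithm. We use the parity sharing with $\ell=2C+1$, and take $\rho=1/4$ and $m_1=m$. For $I_1,\ldots,I_\ell\in\I(m,\gamma)$, choose sets $A_g$ with $\gamma_g:=\gap_{I_g}(\OR_{A_g})\ge\gamma$. The decoder is $\bigvee_g\OR_{A_g}(a_g)$, so every query is a monotone disjunction.

Let $u_g$ be the average of the probabilities that $\OR_{A_g}=0$ under the two distributions of $I_g$. Given the shares $\sigma$, the decoder equals $0$ with probability
$$\prod_{g=1}^\ell\left(u_g+(-1)^{\sigma_g}\gamma_g/4\right).$$
Under $P_\beta$, the parity of a nonempty proper subset of the shares is unbiased, and the parity of all the shares is $\beta$. Expanding the product gives
$$\mu_1-\mu_0=2\prod_g(\gamma_g/4)\ge2(\gamma/4)^\ell .$$

Set $\alpha=\frac12(\gamma/4)^\ell$, $d=\ell Lm$ and $n=\lceil(d/\alpha)^C\rceil$. Then $n\ge16/\alpha^2$, so (\ref{eq:sep}) holds. Also,
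$$nL^{-\ell/2}\le2(\ell m/\alpha)^CL^{-1/2}.$$
Hence (\ref{eq:many}) holds for $L=\lceil C_1(m/\alpha)^{2C}\rceil$, where $C_1$ is a large constant. With these choices, $T$ and $1/\nu$ are polynomial in $m/\gamma$. Lemmas~\ref{lem:minimax} and~\ref{lem:boost} complete the proof.
\end{proof}

\subsection{Release with Constant Error}

For a fixed error we need a decoder that is almost always correct. We use a sharing that can be reconstructed by an OR. Its existence follows from the work of \citet{BIVW16}, and Appendix~\ref{app:share} has a direct proof.

\begin{lemma}\label{lem:share}
For every $s\ge1$ and $\xi>0$ there is a sharing of order $s$, on some number $\ell$ of bits, such that $\Pr_{\sigma\sim P_\beta}[\bigvee_g\sigma_g=\beta]\ge1-\xi$ for both values of $\beta$.
\end{lemma}

We also need to increase the gap of an instance.

\begin{lemma}\label{lem:amp}
Fix $\zeta\in(0,1/2)$. For every $m$ and $\gamma\le1/2$ there are $J',m'\le(m/\gamma)^{O(1/\gamma)}$ and a map from $J'$ points of $\zo^m$ to one point of $\zo^{m'}$, computable in time $\poly(J',m')$, with the following property. For every $I\in\I(m,\gamma)$ there is a monotone disjunction that, for both values of $\beta$, equals $\beta$ with probability at least $1-\zeta$ on the image of $J'$ independent examples from $\D_\beta^I$.
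\end{lemma}
\begin{proof}
Let $\omega=\ln(1/\zeta)$, $j=\lceil\gamma^{-1}\ln((\omega+1)/\zeta)\rceil$, $J=\lceil\omega\gamma^{-j}\rceil$ and $J'=jJ$. Split the points into $J$ groups of $j$. For each group, output the $m^j$ products formed by taking one coordinate from each of its points. Thus $m'=Jm^j$.

Let $A$ satisfy $\gap_I(\OR_A)\ge\gamma$, and let $f_\beta=\E_{\D^I_\beta}[\OR_A]$. Then $f_1\ge\gamma$ and $f_0\le(1-\gamma)f_1$. Consider the event that, in at least one of the first $\lceil\omega f_1^{-j}\rceil\le J$ groups, all $j$ points satisfy $\OR_A$. This event is a monotone disjunction of output bits. For $\beta=1$ it fails with probability at most $e^{-\omega}=\zeta$. For $\beta=0$ it holds with probability at most $(\omega+1)(f_0/f_1)^j\le\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:agn}(b)]
Let the integer $C\ge1$ be the constant of the efficient algorithm. Set $\xi=(1-2\alpha)/7$ and $s=2C+1$. Take the sharing from Lemma~\ref{lem:share}, and let $\rho=\zeta=\xi/\ell$. All of these are constants. Let $\I$ be the set of instances on $\zo^{m'}$ obtained by applying the map of Lemma~\ref{lem:amp} to the instances in $\I(m,\gamma)$.

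For an $\ell$-tuple from $\I$, the decoder is the OR of the $\ell$ disjunctions given by that lemma. In the experiment defining $\mu_\beta$, it differs from $\beta$ with probability at most $\xi+\ell\rho+\ell\zeta=3\xi$. Hence
$$\mu_1-\mu_0\ge1-6\xi=2\alpha+\xi .$$
Set $d=\ell Lm'$ and $n=d^C$, so that $nL^{-s/2}=(\ell m')^CL^{-1/2}$. Both (\ref{eq:sep}) and (\ref{eq:many}) hold for $L=C_1(m')^{2C}$, where $C_1$ is a large integer constant. Lemma~\ref{lem:minimax} gives a weak learner for $\I$ whose size and inverse advantage are $\poly(m')$.

Given access to $I\in\I(m,\gamma)$, we run this learner on images of examples of $I$. Its hypothesis defines a function of $J'$ points of $\zo^m$. Choose one of the $J'$ arguments uniformly and leave it free. Fix the earlier arguments to fresh examples from $\D_1^I$, and the later ones to fresh examples from $\D_0^I$. By telescoping, this divides the advantage by $J'$. We obtain a weak learner for $\I(m,\gamma)$ whose size and inverse advantage are $(m/\gamma)^{O(1/\gamma)}$, and Lemma~\ref{lem:boost} applies.
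\end{proof}

\section{Lower Bounds}

We now apply Theorem~\ref{th:main} to noisy linear equations. The header $r$ will determine a vector $v(r)\in\F_2^m$, and each cell is a single bit. For a key $z\in\F_2^m$, let $I_z$ be the instance whose cell under label $\beta$ is
$$a=\langle z,v(r)\rangle+e+\beta \pmod 2,$$
where $e$ is noise of rate $\eta$. A noisy equation for $z$ yields an example from either distribution of $I_z$.

We say that a set $A$ of header attributes \emph{fixes $z$ with probability $\lambda$} if the event $\OR_A(r)=0$ has probability at least $\lambda$ and $\langle z,v(r)\rangle$ is constant on this event.

\begin{lemma}\label{lem:linear}
Use the parity sharing, and let $\theta=((1-2\rho)(1-2\eta))^\ell$. Let $\bI=(I_{z_1},\ldots,I_{z_\ell})$ and $z=z_1+\cdots+z_\ell$.
\begin{enumerate}
\item[(i)] The decoder $\langle z,v(r)\rangle+a_1+\cdots+a_\ell\pmod2$ has $\mu_1-\mu_0=\theta$.
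\item[(ii)] If $A$ fixes $z$ with probability $\lambda$, then the decoder $\OR_A(r)\vee a_1\vee\cdots\vee a_\ell$ has $|\mu_1-\mu_0|\ge2^{1-\ell}\theta\lambda$.
\end{enumerate}
Moreover, for every key $z'$ and every $\phi$, the function $\psi(r)=\phi(r,1)-\phi(r,0)$ satisfies
\begin{equation}\label{eq:fourier}
\gap_{I_{z'}}(\phi)=(1-2\eta)\,\E_r\big[\psi(r)(-1)^{\langle z',v(r)\rangle}\big].
\end{equation}
\end{lemma}
\begin{proof}
Fix $r$ and $\beta$. The parity of $(a_1,\ldots,a_\ell)$ is the sum of $\beta+\langle z,v(r)\rangle$, $\ell$ noise bits of rate $\rho$, and $\ell$ noise bits of rate $\eta$. These noise bits sum to zero with probability $(1+\theta)/2$. This proves (i).

The vector $(a_1,\ldots,a_\ell)$ is the sum of $\sigma\sim P_\beta$ and an independent vector, so it is uniform given its parity. It therefore equals zero with probability
$$2^{-\ell}\left(1+\theta(-1)^{\beta+\langle z,v(r)\rangle}\right).$$
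Summing over the headers with $\OR_A(r)=0$, weighted by their probabilities, proves (ii). Finally, (\ref{eq:fourier}) follows from the identity $\phi(r,a+1)-\phi(r,a)=(-1)^a\psi(r)$.
\end{proof}

Let $\kappa=(1-2\eta)/4$. For $\rho=1/4$, the bound in (ii) becomes $2\lambda\kappa^\ell$. So the decoder in (ii) satisfies (\ref{eq:sep}) whenever
\begin{equation}\label{eq:par}
\alpha=\tfrac12\lambda\kappa^\ell\qquad\mbox{and}\qquad n\ge16/\alpha^2 .
\end{equation}
In each application below, keys and cells can be sampled efficiently, and the decoders and the numbers $\mu_\beta$ can be computed from the keys. The weak learner of Theorem~\ref{th:main} is therefore a uniform algorithm. Both it and its hypothesis run in time $T\cdot\poly(d)$.

\subsection{Marginals of Small Width}

\begin{theorem}\label{th:sparse}
Fix an integer $C\ge1$ and let $\ell=2C+1$. Let $m$ be sufficiently large, let $1\le t\le\frac1{10}\log_2m$, and set $d=(\ell+1)m$, $n=d^C$ and $k=\ell(t+1)$. Let $\M$ be a private algorithm on $n$ rows and $d$ attributes with running time $T$. In each of the following cases, $t$-sparse parities of $m$ variables can be learned with noise $\eta$ in time $T\cdot m^{O(C)}$.
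\begin{enumerate}
\item[(a)] $\eta\in(0,1/2)$ is a constant, and $\M$ releases the monotone disjunctions of at most $k$ attributes with error $\alpha=\frac12(\kappa2^{-t})^\ell=2^{-O(k)}$.
\item[(b)] $\M$ releases the parities of at most $k$ attributes with a constant error $\alpha<1/2$, and $\eta\in(0,1/2)$ is a constant with $(1-2\eta)^{2\ell}>2\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let the header be $r=v$, uniform in $\F_2^m$, and take $L=m$. We may assume that the weight $t'\le t$ of the unknown key is known, since we can try every value. Let $\Pi$ be the distribution of $I_z$ for a uniform key $z$ of weight $t'$. Since $nL^{-\ell/2}=O(m^{-1/2})$, condition (\ref{eq:many}) holds.

A sum of $\ell$ keys has weight at most $\ell t$, and its support fixes it with probability $\lambda=2^{-\ell t}$. So both decoders of Lemma~\ref{lem:linear} involve at most $k$ attributes. In case (a), take $\rho=1/4$. We have $16/\alpha^2=O(m^{\ell/5})=o(n)$, so (\ref{eq:par}) holds. In case (b), take $\rho=\eta$. Then $\theta-2\alpha$ is a positive constant, so (\ref{eq:sep}) holds by Lemma~\ref{lem:linear}(i). In both cases, Theorem~\ref{th:main} gives a weak learner with average advantage $\nu=m^{-O(C)}$.

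Given noisy equations for the unknown key, we permute the coordinates at random, so that the instance is distributed according to $\Pi$, and run the weak learner. With probability at least $\nu/2$, its hypothesis has gap at least $\nu/2$. By (\ref{eq:fourier}), the Fourier coefficient of $\psi$ at the permuted key is then at least $\nu/2$. We apply Fact~\ref{fact:gl} to $\psi$ and undo the permutation.

After $O(1/\nu)$ independent repetitions we have $m^{O(C)}$ candidates, which include the key with probability at least $0.9$. The key satisfies a fresh equation with probability $1-\eta$, and every other candidate does so with probability $1/2$. So $O(\log m)$ fresh equations identify the key with probability at least $0.9$.
\end{proof}

An estimate of a $k$-way contingency table within total variation distance $\alpha$ gives the parity of its attributes within $\alpha$, at an additional cost of $2^k\poly(d)=m^{O(C)}$. So case (b) also applies to the release of tables.

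\begin{proof}[Proof of Theorem~\ref{th:vanish}]
Let the integer $C$ be the constant of the efficient algorithm, and fix $t$. The width and the error required in Theorem~\ref{th:sparse}(a) are constants, so the algorithm meets both requirements once $m$ is large enough. Its running time on $d^C$ rows is $d^{O(C^2)}$. The resulting learner runs in time $O_t(m^{C'})$ with $C'=O(C^2)$.
\end{proof}

\subsection{Marginals of Arbitrary Width}

\begin{proof}[Proof of Theorem~\ref{th:xor}]
We may assume that $c\le1$ in Hypothesis~\ref{hyp:xor}. Let $t$ be the largest integer with $\alpha\le\alpha_t:=\frac12(\kappa/3)^t$. Then $t=\Theta(\log(1/\alpha))$. For small enough $\alpha$, the hypothesis applies to $t$, and $t>12/c$. Suppose that an algorithm as in the statement has $n_0(d)\le d^{ct/6}$ for all large $d$. We show that this contradicts the hypothesis.

Let the header be $r=v$, a uniform vector of weight $t$ in $\F_2^m$. Let $\Pi$ be the distribution of $I_z$ for a uniform key $z$. Take $\ell=t$, $\rho=1/4$, $L=m$, $d=(t+1)m$ and $n=\lceil d^{ct/6}\rceil$. Since $nL^{-t/2}=O(m^{-t/3})$, condition (\ref{eq:many}) holds for large $m$.

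For a key $z$, let $A$ be the smaller of the support of $z$ and its complement. If $\OR_A(r)=0$, then all $t$ coordinates selected by $r$ have the same fixed value in $z$, so $\langle z,r\rangle$ is determined. For $m\ge6t$, this event has probability at least $((m/2-t)/m)^t\ge3^{-t}$. Thus (\ref{eq:par}) holds with $\lambda=3^{-t}$ and error $\alpha_t$. Theorem~\ref{th:main} gives a weak learner with average advantage $\nu=\Omega(1/(n^2m))$.

To solve the noisy $t$-XOR problem, we repeat the following trial on fresh equations. Draw a uniform $z'\in\F_2^m$ and add $\langle z',v\rangle$ to the right-hand side of each equation. Run the weak learner on these equations to obtain $\phi$. For one further such equation $(r,a)$, record $\phi(r,a+1)-\phi(r,a)$.

If the equations come from any fixed key, the shifted key is uniform. The trials are then independent, and the recorded value has mean at least $\nu$. If the right-hand sides are uniform, the recorded value has mean $0$. So $O(1/\nu^2)$ trials distinguish the two cases. For large $m$ they use
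$$O(n^5m^2)=O(m^{5ct/6+2})\le m^{ct}$$
equations, and they take time $2^{O(m^b)}$. This contradicts Hypothesis~\ref{hyp:xor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lpn}]
By padding, assume that $m=t^2$. Split $v\in\F_2^m$ into $t$ blocks $v^1,\ldots,v^t$ of $t$ bits each, and split keys in the same way. The header has one attribute for each $(j,u)\in[t]\times\F_2^t$, which indicates whether $v^j=u$. Let $\Pi$ be the distribution of $I_z$ for a uniform key.

For a key $z$, let $A=\{(j,u):\langle z^j,u\rangle=1\}$. Then $\OR_A(r)=0$ exactly when $\langle z^j,v^j\rangle=0$ for all $j$. So $A$ fixes $z$ with probability $\lambda=2^{-t}$.

Let the integer $C\ge1$ be the constant of the fully efficient algorithm. Take $\ell=6C+1$, $\rho=1/4$, $L=2^t$, $\alpha=\frac12 2^{-t}\kappa^\ell$ and $n=8^{Ct}$. Then $d=(t+\ell)2^t$. For large $t$ we have $d/\alpha\le8^t$, so the algorithm is accurate on $n$ rows. Since $16/\alpha^2=O(4^t)$ and $nL^{-\ell/2}=2^{-t/2}$, conditions (\ref{eq:par}) and (\ref{eq:many}) hold.

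Theorem~\ref{th:main} gives a weak learner whose running time and inverse advantage are $2^{O(t)}$. We make the unknown key uniform by a random shift, as in the previous proof. We then recover it using (\ref{eq:fourier}) and Fact~\ref{fact:gl}, as in the proof of Theorem~\ref{th:sparse}, testing the candidates on $O(t)$ fresh equations. The total time is $2^{O(t)}=2^{O(\sqrt m)}$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:boost}}\label{app:boost}

In correlations we view labels and Boolean functions as $\pm1$-valued, while $\gap$ keeps its meaning for their $\zo$-valued versions. Let $\tau=\min\{\nu/8,\gamma\}$.

Consider any distribution on labeled points $(x,y')$. Suppose that some monotone disjunction $f$ has $\E[f(x)y']\ge2\gamma$. We claim that we can produce a polynomial-size list that, with high probability, contains a function $\phi$ with $\E[\phi(x)y']\ge\tau$.

If $|\E[y']|\ge\tau$, one of the two constant functions has this property. Otherwise, let $I$ be the instance formed by the distributions of $x$ given $y'=-1$ and given $y'=1$. Both labels have probability at least $1/4$, so we can sample from $I$ by rejection. Every Boolean $\phi$ satisfies
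$$\big|\E[\phi(x)y']-\gap_I(\phi)\big|\le|\E[y']|<\tau .$$
Hence $I\in\I(m,\gamma)$. Each run of the weak learner then returns a function of correlation at least $\nu/2-\tau\ge\tau$ with probability at least $\nu/2$. The two constants and the outputs of repeated runs form the required list.

Now let $(x,y)$ be distributed as in the agnostic learning problem. We maintain a function $G:\zo^m\to[-1,1]$, which is initially $0$. In each round, we relabel samples by a random sign $y'$ of conditional mean $(y-G(x))/2$. We produce the list above and add $-\sign(G)$ to it, where $\sign(0)=1$. For each $\phi$ in the list we estimate $\E[\phi\cdot(y-G)]$ within $\tau/2$. If some estimate is at least $3\tau/2$, we replace $G$ by $G+\tau\phi$, truncated to $[-1,1]$. Otherwise we stop and output $\sign(G)$.

An update uses a function with $\E[\phi\cdot(y-G)]\ge\tau$, so it decreases $\E[(y-G)^2]$ by at least $\tau^2$. There are therefore at most $1/\tau^2$ updates. At polynomial cost, we can ensure that all lists and estimates are correct with probability at least $2/3$.

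At termination, every $\phi$ in the list has $\E[\phi\cdot(y-G)]<2\tau$. By the claim, every monotone disjunction $f$ has $\E[f\cdot(y-G)]<4\gamma$. Thus
$$\E[\sign(G)\,y]\ \ge\ \E[|G|]-2\tau\ \ge\ \E[fG]-2\tau\ \ge\ \E[fy]-4\gamma-2\tau .$$
The excess error of $\sign(G)$ is at most $2\gamma+\tau\le3\gamma$.\qed

\section{Proof of Lemma~\ref{lem:share}}\label{app:share}

For $W>1$ and $j\in[s]$, let $p_j=W^{j-s}$ and $\lambda_j=\prod_{i\in[s]\setminus\{j\}}p_i/(p_i-p_j)$. By Lagrange interpolation, every polynomial $f$ of degree less than $s$ satisfies
$$f(0)=\sum_{j=1}^s\lambda_jf(p_j).$$
As $W\to\infty$, the factor $p_i/(p_i-p_j)$ tends to $1$ if $i>j$ and to $0$ if $i<j$. So $\lambda_1\to1$, and $\lambda_j\to0$ for $j>1$.

Consider the signed measure with mass $1$ at $0$ and mass $-\lambda_j$ at each $p_j$. Its positive and negative parts have equal mass, and this mass tends to $1$. Normalizing them gives distributions $\pi_0$ and $\pi_1$ on $[0,1]$ whose moments of degree less than $s$ agree. Fix $W$ so large that $\pi_0(\{0\})\ge1-\xi/2$ and $\pi_1(\{p_1\})\ge1-\xi/2$. Then fix $\ell\ge s$ with $(1-p_1)^\ell\le\xi/2$.

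To sample from $P_\beta$, draw $p\sim\pi_\beta$ and then draw $\ell$ independent bits of mean $p$. Given $p$, the probability of a pattern on fewer than $s$ coordinates is a polynomial in $p$ of degree less than $s$. So $(P_0,P_1)$ is a sharing of order $s$. The all-zero string has probability at least $1-\xi/2$ under $P_0$, and at most $\xi$ under $P_1$.\qed

\end{document}
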